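# Rates of Convergence in Reichenbach's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Gaifman, a regular exchangeable probability function on a finite unary language satisfies Reichenbach's Axiom exactly when its de Finetti prior has full support. We ask which priors give a prescribed rate of convergence. For rates from $1/n$ to arbitrarily slow, subject to monotonicity conditions, we characterise the priors which attain the rate along every sequence in which all atoms have positive lower frequency. For one predicate, and a class of rates including $n^{-\beta}$ for $0<\beta<1$, we do so with no restriction on the sequence. For any number of predicates and all sequences we prove two inequalities for the error in Hellinger distance. These contain Gaifman's theorem and characterise the rates $n^{-\beta}$, $0<\beta<1/2$, in that distance.

---

Reichenbach's Axiom, RA, requires that along every sequence of observations the probability of the next outcome and its frequency so far should differ by an amount tending to zero. We shall study a quantitative form of it.

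Our notation follows [10]. The language $L$ has $q\ge1$ unary predicates and atoms $\alpha_1,\dots,\alpha_K$, where $K=2^q$. The probability function $w$ is exchangeable, with de Finetti prior $\mu$ on $\mathbb D=\{x\in[0,1]^K\mid\sum_jx_j=1\}$. Regularity, Reg, says that consistent quantifier free sentences have positive probability.

By a *rate* we mean a nonincreasing sequence $\epsilon_n\to0$ with $\inf n\epsilon_n>0$ such that $\sqrt n\,\epsilon_n$ is either bounded away from zero or nonincreasing.

**Reichenbach's Axiom at rate $\epsilon$, RA($\epsilon$)**

*$w$ satisfies RA($\epsilon$) along the sequence of atoms $\alpha_{j_1},\alpha_{j_2},\dots$ if for each $j$*

$$w\Big(\alpha_j(a_{n+1})\,\Big|\,\bigwedge_{i=1}^n\alpha_{j_i}(a_i)\Big)-\frac{u_j(n)}n=O(\epsilon_n),\tag1$$

*where $u_j(n)$ is the number of $i\le n$ with $j_i=j$.*

The implied constant may depend on the sequence. RA itself is (1) with $o(1)$ on the right, for all sequences. The following result was stated by Gaifman [8] and is proved, together with a uniform version, in [11].

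**Theorem 1 (Gaifman)** *Under Reg, RA holds for $w$ exactly when the support of $\mu$ is all of $\mathbb D$.*

The closest quantitative result is that of Diaconis and Freedman [4]. They bound the posterior on every sample, given a lower bound for the prior mass of small sets. This is extended to priors without full support in [7]. Fudenberg, He and Imhof [6] give multiplicative bounds on every sample when the prior density is a Dirichlet density times a positive continuous function. For samples drawn from $w$ itself, Berti, Crimaldi, Pratelli and Rigo [2] show that the error is $o(n^{-1/2})$ in probability for absolutely continuous priors, and almost surely $O(1/n)$ under a further smoothness condition.

These results give sufficient conditions for a rate. Our aim is a condition which, as in Theorem 1, is also necessary. It compares the masses of neighbouring cubes. Ratios of prior masses are a familiar sufficient condition for posterior contraction, see [9]. In harmonic analysis, ratios for neighbouring cubes are related to the logarithmic gradient of the harmonic extension of a measure, see [1], [5]. For rates faster than $n^{-1/2}$ our theorem is an analogue of that relation.

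Put $d=K-1$ and use $x_1,\dots,x_d$ as coordinates on $\mathbb D$. Set

$$|x|=\max_{i\le d}|x_i|,\qquad v(x)=\min_{j\le K}x_j,\qquad r_n(x)=\epsilon_n+\sqrt{v(x)/n},$$

and $\mathbb D(\delta)=\{x\in\mathbb D\mid v(x)\ge\delta\}$. Let $Q(x,s)$ be the cube $\prod_{i\le d}[x_i,x_i+s)$ and let $Q^i(x,s)$ be its translate by $s$ in the $i$th coordinate. Define

$$\Omega(x,s)=\max_{i\le d}\left|\log\frac{\mu(Q^i(x,s))}{\mu(Q(x,s))}\right|,$$

with value $\infty$ if one of these measures is zero. Say that $\mu$ is *$\epsilon$-even on $S$* if there is $A\ge1$ such that

$$\Omega(x,s)\le A\,\frac{n\epsilon_ns}{v(x)}\qquad\text{whenever }n\ge1,\ x\in S,\ Ar_n(x)\le s\le v(x)/A.\tag2$$

Finally, call a sequence of atoms *balanced* if $\liminf u_j(n)/n>0$ for every $j$. Its frequencies need not converge.

**Theorem 2** *Suppose that $w$ satisfies Reg and that $\epsilon$ is a rate.*

*(a) RA($\epsilon$) holds along every balanced sequence if and only if $\mu$ is $\epsilon$-even on $\mathbb D(\delta)$ for every $\delta>0$.*

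*(b) Suppose that $q=1$ and that $n^\beta\epsilon_n$ is nondecreasing for some $0<\beta<1$. Then RA($\epsilon$) holds along every sequence if and only if $\mu$ is $\epsilon$-even on $\mathbb D$.*

**Proof** We treat both parts together, with $\delta$ ranging over the positive numbers in (a) and $\delta=0$ in (b). Call $\mu$ *even* if it satisfies the stated condition. Call it *weakly even* if it satisfies the weaker condition in which the bound in (2) is replaced by $Anr_n(x)s/v(x)$.

The letters $C,\kappa$ denote positive constants which may change from line to line. They may depend on $w,\epsilon,\delta$, but not on the large parameter $B$ introduced below.

For counts $m\in\mathbb N^K$ with sum $n$, write $x^m=\prod_jx_j^{m_j}$. The conditional probability in (1) is then

$$p_j(m)=\frac{\int x_jx^m\,d\mu}{\int x^m\,d\mu}.\tag3$$

Let $h(c,x)=\big(\sum_j(\sqrt{c_j}-\sqrt{x_j})^2\big)^{1/2}$ be the Hellinger distance and let $I(c,x)=\sum_jc_j\log(c_j/x_j)$. For $c=m/n$ we have $x^m=c^me^{-nI(c,x)}$. We shall use the standard inequalities

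$$h(c,x)^2\le I(c,x)\le\sum_j(c_j-x_j)^2/x_j.\tag4$$

*Uniformity.* The assertion about sequences is equivalent to having, for each $\delta$,

$$|p(m)-m/n|\le C\epsilon_n\qquad\text{whenever }m/n\in\mathbb D(\delta).\tag5$$

Clearly (5) is sufficient. If it fails, choose counts with $m/n\in\mathbb D(\delta)$ for which $|p(m)-m/n|/\epsilon_n\to\infty$, and pass to a subsequence which is nondecreasing in every coordinate. Join successive terms by increasing lattice paths staying within a fixed distance of the line segments between them. This gives a sequence of atoms along which (1) fails. By convexity $u_j(n)\ge\delta n-O(1)$, so in case (a) the sequence is balanced.

*Local estimates.* Given $n$ and $c\in\mathbb D(\delta)$, write $v=v(c)$ and $r=r_n(c)$. Call $(n,c)$ *admissible* if $v\ge Br$. This implies $nv\ge B^2$, and hence $r\ge1/n$. Put

$$W=\{x\mid |x-c|\le v/(4d)\},\qquad W^+=\{x\mid|x-c|\le v/(2d)\}.$$

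On $W^+$ we have $v/2\le v(x)\le 3v/2$ and $r/2\le r_n(x)\le2r$. For $y\in W^+$,

$$h(y,x)^2\ge\kappa\frac{\min(|x-y|,v)^2}v\quad(x\in\mathbb D),\qquad I(y,x)\le C\frac{|x-y|^2}v\quad(x\in W^+).\tag6$$

The second inequality follows from (4). For the first, put $t=|x-y|$ and choose $j$ with $|x_j-y_j|=t$ and $y_j\le Cv$. This is possible in (a) because $v\ge\delta$, and in (b) by taking the smaller coordinate of $y$. Then $h(y,x)^2\ge t^2/(4(y_j+t))$.

Suppose now that $\mu$ is weakly even, with constant $A$ on $\mathbb D(\delta/2)$. If $\mu$ is even, take $A$ to be the constant in (2). Let $(n,c)$ be admissible, let $2Ar\le s\le16Ar$, and put

$$T=ns^2/v,\qquad R_z=Q(c+sz,s)\quad(z\in\mathbb Z^d).$$

We use only those $R_z$ which meet $W$, and call their union $V$. For large $B$ we have $V\subseteq W^+$, $s\le v/(2A)$ and $1\le T\le Cnr$. Passing from cube to neighbouring cube gives

$$\left|\log\frac{\mu(R_z)}{\mu(R_0)}\right|\le CT|z|.\tag7$$

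We claim that

$$\log\big(n/\mu(R_0)\big)\le Cnr.\tag8$$

There are at most $n^d$ cubes $R_z$, and each has $T|z|\le Tv/s\le Cnr$. By (7) it is therefore enough to show that

$$\log\big(n/\mu(W)\big)\le Cnr.\tag9$$

Weak evenness makes every interior point of $\mathbb D$ a support point. In case (a), compactness then gives $\mu(W)\ge\kappa$, and (9) follows since $nr\ge\sqrt{\delta n}$.

In case (b) we have $nr\ge\epsilon_1n^{1-\beta}$, so the same argument applies when $v>1/8$. Let $v\le1/8$ and suppose that $c_1=v$. The other case is the same with the intervals reflected. Fix an even integer $M\ge\max(2A,8)$. For each $u=v,2v,4v,\dots$ not exceeding $1/8$, divide $[u/2,4u)$ into intervals of length $u/M$ and put

$$k=k_u=\big\lceil n(M'\epsilon_n/u)^{1/\beta}\big\rceil,$$

where $M'$ is a constant. If $B\ge M'$ then $k\le n$, so $\epsilon_k\le(n/k)^\beta\epsilon_n\le u/M'$. Since also $1/k\le C\epsilon_k$, a sufficiently large $M'$ gives $Ar_k(x)\le u/M$ on $[u/2,4u)$.

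Weak evenness at sample size $k$ now shows that each of the small intervals has measure at least $e^{-Cku}\mu([u/2,4u))$. Hence $\mu([u,2u))\ge e^{-Cku}\mu([2u,4u))$, and for $u=v$ the same lower bound holds for $\mu(W)$. For the last $u$ we have $\mu([2u,4u))\ge\kappa$. Summing a geometric series,

$$\log\frac1{\mu(W)}\le C+C\sum_uk_uu\le C+Cnv(M'\epsilon_n/v)^{1/\beta}\le Cn\epsilon_n.$$

This proves (9), and so (8).

Call a quantity *negligible* if its absolute value is at most $n^Ce^{-\kappa nv}$. Since $nr\le nv/B$, (8) shows that, for any fixed $C'$, a negligible quantity is at most $e^{-C'T}\mu(R_0)/n$ once $B$ is large enough.

Call an admissible pair *fine* if the sequence $\sqrt k\,\epsilon_k$ is nonincreasing and

$$\omega:=\epsilon_n\sqrt{n/v}\le1.$$

A pair which is not fine has $r\le C\epsilon_n$. For a fine pair, $T\le C$, $\omega\ge\kappa/n$ and $r_{4^ln}(x)\le2^{-l}r_n(x)$. So applying the hypothesis on $\mu$ at sample size $4^ln$ gives, for a fine pair, all $x\in W^+$ and all $l\ge0$,

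$$\Omega(x,2^{-l}s)\le C,\qquad\text{and}\qquad\Omega(x,2^{-l}s)\le C\omega\ \text{ if $\mu$ is even.}\tag{10}$$

*Evenness implies (5).* Let $\mu$ be even and $c=m/n$. Suppose first that $(n,c)$ is admissible, and put $G(x)=e^{-nI(c,x)}$. By (4) and (6), $G$ is negligible outside $V$, while

$$G\ge e^{-CT}\text{ on }R_0,\qquad G\le e^{-\kappa T(|z|-1)_+^2}\text{ on }R_z.\tag{11}$$

With (7) this gives, for a sufficiently large constant $M$,

$$|p(m)-c|\le\frac{\int|x-c|G\,d\mu}{\int G\,d\mu}\le(M+1)s+s\sum_{|z|>M}(|z|+1)e^{CT(|z|+1)-\kappa T(|z|-1)^2}+\frac1n\le Cr.$$

This proves (5) for admissible pairs which are not fine.

For a fine pair we compare $\mu$ with Lebesgue measure. Let $\mu^l$ be the measure on $R_z$ which gives each dyadic subcube of side $2^{-l}s$ its $\mu$-mass and is uniform within it. By (10), $\mu^{l+1}-\mu^l$ has total variation at most $C\omega\mu(R_z)$. It also gives each of these subcubes mass zero. So if $g$ has Lipschitz constant $\lambda$ on $R_z$, then

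$$\Big|\int g\,d(\mu^{l+1}-\mu^l)\Big|\le C\omega\,2^{-l}s\lambda\,\mu(R_z).$$

Moreover $|\mu(R_z)/\mu(R_0)-1|\le\omega e^{C|z|}$, again by (10). Summing over $l$, we obtain

$$\Big|\int_{R_z}g\,d\mu-\frac{\mu(R_0)}{s^d}\int_{R_z}g\,dx\Big|\le C\omega e^{C|z|}\mu(R_0)\Big(\sup_{R_z}|g|+s\lambda\Big).\tag{12}$$

Take $g=(x_i-c_i)G$. On $W^+$ we have $|\partial_jG|=nG\,|c_j/x_j-c_K/x_K|\le CnG|x-c|/v$. By (11), the last bracket in (12) is therefore at most $Cs(1+|z|)^2e^{-\kappa(|z|-1)_+^2}$. Sum over $z$ and add the negligible contributions from outside $V$. This gives

$$\Big|\int_{\mathbb D}g\,d\mu-\frac{\mu(R_0)}{s^d}\int_{\mathbb D}g\,dx\Big|\le C\Big(\omega s+\frac1n\Big)\mu(R_0).$$

By Laplace's rule of succession,

$$\int_{\mathbb D}g\,dx=\Big(\frac{m_i+1}{n+K}-\frac{m_i}n\Big)\int_{\mathbb D}G\,dx,$$

which is at most $Cs^d/n$ in absolute value. Since $\int G\,d\mu\ge\kappa\mu(R_0)$, we conclude that

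$$|p_i(m)-c_i|\le C(\omega s+1/n)\le C\epsilon_n.$$

Now fix $B$ and consider the inadmissible pairs. In case (a) they occur for only finitely many $n$. In case (b) they satisfy $v\le B'\epsilon_n$ for some constant $B'$. By the Cauchy–Schwarz inequality, $\int x_1^ax_2^{n+1-a}\,d\mu$ is log-convex in $a$, so $p_1(a,n-a)$ is nondecreasing in $a$. For large $n$ the count $a=\lfloor B'n\epsilon_n\rfloor+1$ gives an admissible pair. Hence $p_1(m)$ and $m_1/n$ are both $O(\epsilon_n)$, uniformly for $m_1\le a$. The same applies to the second coordinate, and (5) follows.

*(5) implies weak evenness.* Let $X$ have distribution $\mu$ and, given $X$, draw atoms independently with probabilities $X_1,\dots,X_K$. Let $U_n$ be the counts after $n$ draws, and let $E_m$ denote expectation given $U_n=m$. For any $w$ satisfying Reg, and $c=m/n$,

$$E_m|X_j-c_j|\le3\sqrt{p_j(m)/n}+2E_m\Big|p_j(U_{2n})-\frac{U_{2n,j}}{2n}\Big|.\tag{13}$$

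To see this, let $Z=(U_{2n}-m)/n$ and write

$$X-c=(X-Z)+2\big(Z-p(U_{2n})\big)+2\Big(p(U_{2n})-\frac{U_{2n}}{2n}\Big).$$

The binomial variance gives $E_m|X_j-Z_j|\le\sqrt{p_j(m)/n}$. The same bound holds for $Z_j-p_j(U_{2n})$, since this is the conditional expectation of $Z_j-X_j$ given the first $2n$ draws.

Assume (5), and let $c=m/n\in\mathbb D(\delta)$. Then $U_{2n}/(2n)\in\mathbb D(\delta/2)$. Also $p_j(m)\le C(v(c)+\epsilon_n)$, for every $j$ in case (a) and for the smaller coordinate of $c$ in case (b). So (13) gives $E_m|X-c|\le Cr_n(c)$. By Markov's inequality the posterior gives mass at least $1/2$ to $\{x\mid |x-c|\le Cr_n(c)\}$.

To prove either form of evenness it is enough, for each $\delta$, to find constants $a,B$ and prove the required bound on $\Omega(c,s)$, up to a constant factor, for admissible $(n,c)$ and $ar\le s\le8ar$. For suppose this is done, and let $c\in\mathbb D(2\delta)$ and $Ar\le s\le v/A$ with $A$ large. The cubes concerned lie in $W^+$, and $(n,x)$ is admissible for all $x\in W^+$. Choose an integer $k$ with $2ar\le s/k\le4ar$, and divide the cubes into subcubes of side $s/k$. Corresponding subcubes of $Q(c,s)$ and $Q^i(c,s)$ are $k$ steps apart, and the known bound applies to each step. Summing over the subcubes gives the bound for $\Omega(c,s)$.

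So let $(n,c)$ be admissible and $ar\le s\le8ar$. Let $Q,Q'$ be $Q(c,s),Q^i(c,s)$ in either order, and choose $c'=m/n$ within $1/n$ of the centre of $Q$. If first $a$ and then $B$ are taken large, the posterior given $m$ assigns mass at least $1/2$ to $Q$. By (6),

$$e^{-Cns^2/v}\mu(Q')\le\int e^{-nI(c',x)}\,d\mu(x)\le2\mu(Q).$$

The integral is positive by Reg. Hence $\Omega(c,s)\le Cnrs/v$, and $\mu$ is weakly even.

*(5) implies evenness.* We may now use (7), (8) and the first part of (10). Apply the reduction above with $a=2A$ and with $B$ chosen afresh. For pairs which are not fine, weak evenness already gives the required bound. For a fine pair $\omega\le n\epsilon_ns/v$, so it suffices to prove $\Omega(c,s)\le C\omega$.

Let $R'=Q^i(c,s)$, let $Q$ be either $R_0$ or $R'$, and let $D(x)$ be the distance from $x$ to $\partial Q$. We first show that there is a constant $\gamma>0$ such that, for any fixed $\kappa>0$ and all $k\ge n$,

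$$\int_We^{-\kappa kD(x)^2/v}\,d\mu\le C(n/k)^\gamma\mu(R_0).\tag{14}$$

The slab of thickness $2^{-l}s$ along a face of $R_z$ consists of two layers of half that thickness. By (10) their measures agree within a constant factor. So halving the thickness multiplies the measure of the slab by at most a fixed number less than 1. It follows that, for some $\gamma>0$ and all $0<t\le1$, the points of $R_z$ at distance less than $ts$ from $\partial R_z$ have measure at most $Ct^{4\gamma}\mu(R_z)$. In particular $\mu(\partial Q)=0$.

Take $t=(n/k)^{1/4}$. The remaining points of $R_z$ satisfy $kD^2/v\ge(k/n)^{1/2}$, and all points of $R_z$ satisfy $kD^2/v\ge(|z|-2)_+^2$. The integral over $R_z$ is therefore at most

$$C(n/k)^\gamma e^{-\kappa(|z|-2)_+^2/2}\mu(R_z).$$

Summing with the help of (7) gives (14).

Next we smooth $\mu$. Given $X$ and $U_k=m$, let $Y_k$ have the Dirichlet distribution with parameters $m_j+1$. Its density and mean are

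$$\frac{(k+d)!}{k!}\,b_m(y),\qquad\ell_j=\frac{m_j+1}{k+K},\qquad\text{where }b_m(y)=\frac{k!}{m_1!\cdots m_K!}\,y^m.$$

Let $\mu_k$ be the unconditional distribution of $Y_k$. This is the classical Bernstein–Durrmeyer smoothing of $\mu$. Since $Y_k\to X$ in probability and $\mu(\partial Q)=0$, we have $\mu_k(Q)\to\mu(Q)$.

We need two tail bounds for $k\ge n$. First,

$$P\big(|Y_k-x|\ge t\,\big|\,X=x\big)\le Ce^{-\kappa kt^2/v}\qquad(x\in W,\ 0\le t\le v).\tag{15}$$

This is trivial for $t\le4d/k$, since $kv\ge1$. For larger $t$, use Bernstein's inequality to bound the probability that $|U_{k,j}/k-x_j|>t/2$. Then use it again in the identity

$$P(Y_{k,j}\le y\mid U_k=m)=P\big(\mathrm{Bin}(k+d,y)>m_j\big),$$

for those $y=x_j\pm t$ which lie in $[0,1]$. All the binomial variances involved are at most $Ckv$, which gives (15).

Secondly, let $F_k$ be the event that both $X$ and $U_k/k$ lie in $W$. Then

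$$P(Y_k\in Q\text{ and not }F_k)\le k^Ce^{-\kappa kv}.\tag{16}$$

Indeed, the joint distribution of $(X,U_k,Y_k)$ is $\frac{(k+d)!}{k!}b_m(x)b_m(y)\,d\mu(x)\,dy$, and $b_m(x)\le e^{-kh(m/k,x)^2}$ by (4). On the event in (16), one of $x$ and $m/k$ is at distance at least $v/(8d)$ from $y$. So $h(m/k,x)+h(m/k,y)\ge\kappa\sqrt v$, by (6) and the triangle inequality. There are at most $(k+1)^d$ values of $m$, and (16) follows.

A further observation of $\alpha_j$ has probability $p_j=p_j(U_k)$ and multiplies the Dirichlet density by $y_j/\ell_j$. Therefore

$$\mu_{k+1}(Q)-\mu_k(Q)=E\big[1_Q(Y_k)\,\xi\big],\qquad\xi=\sum_{j=1}^K\frac{p_jY_{k,j}}{\ell_j}-1=\sum_{j=1}^K\frac{(p_j-\ell_j)(Y_{k,j}-\ell_j)}{\ell_j}.$$

Always $|\xi|\le k+K$, so (16) controls the contribution from outside $F_k$. On $F_k$ we have $|p_j-\ell_j|\le C\epsilon_k$ by (5), and $\ell_j\ge\kappa v$. The conditional variance of $Y_{k,j}$ is at most $\ell_j/k$. So on $F_k$,

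$$E[\xi\mid X,U_k]=0,\qquad E[\xi^2\mid X,U_k]\le\frac{C\epsilon_k^2}{kv}\le\frac{C\omega^2}{k^2}.$$

The first of these lets us replace $1_Q(Y_k)$ by $1_Q(Y_k)-1_Q(X)$ on $F_k$. This difference vanishes unless $|Y_k-X|\ge D(X)$. Apply the Cauchy–Schwarz inequality conditionally on $X$, then (15) and (14). We get

$$|\mu_{k+1}(Q)-\mu_k(Q)|\le\frac{C\omega}k\Big(\frac nk\Big)^\gamma\mu(R_0)+k^Ce^{-\kappa kv}.$$

As $v\ge1/n$, the sum of the last terms over $k\ge n$ is negligible. Hence

$$|\mu(Q)-\mu_k(Q)|\le C\omega\mu(R_0)\qquad(k\ge n).\tag{17}$$

It remains to compare $\mu_{n+1}(R_0)$ with $\mu_{n+1}(R')$. Let $f$ be the density of $\mu_{n+1}$ and let $e_1,\dots,e_K$ be the unit count vectors. For $m$ with sum $n$,

$$P(U_{n+1}=m+e_j)=\frac{(n+1)p_j(m)}{m_j+1}P(U_n=m).$$

For $m'$ with sum $n+1$ we have $\partial_ib_{m'}=(n+1)(b_{m'-e_i}-b_{m'-e_K})$, where terms with a negative count are zero. Together these give

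$$\partial_if(y)=(n+1)\frac{(n+d)!}{n!}\sum_mP(U_n=m)\Big(\frac{p_i}{\ell_i}-\frac{p_K}{\ell_K}\Big)b_m(y).$$

In absolute value the bracket is at most $C\epsilon_n/v$ when $m/n\in W$, and at most $n+K$ always. By (7) and (17), $\mu_n(R_0\cup R')\le C\mu(R_0)$. Using (16) for the terms with $m/n\notin W$, we find

$$|\mu_{n+1}(R')-\mu_{n+1}(R_0)|\le s\int_{R_0\cup R'}|\partial_if|\,dy\le C\Big(\frac{n\epsilon_ns}v+\frac1n\Big)\mu(R_0)\le C\omega\mu(R_0).$$

With (17) this gives $|\mu(R')/\mu(R_0)-1|\le C\omega$. The ratio is bounded away from zero by (7), so $\Omega(c,s)\le C\omega$. ∎

For powers of $n$ the condition in (a) takes three familiar forms.

**Corollary 3** *Suppose that $w$ satisfies Reg and $0<\beta\le1$. Then RA($n^{-\beta}$) holds along every balanced sequence if and only if the appropriate one of the following holds.*

*(i) For $\beta<1/2$: $-\log\mu(Q(x,s))=O(s^{2-1/\beta})$ as $s\to0$, uniformly on each $\mathbb D(\delta)$, $\delta>0$.*

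*(ii) For $\beta=1/2$: $\mu$ is locally doubling in the interior of $\mathbb D$, that is, $\Omega(x,s)=O(1)$ as $s\to0$, uniformly on each $\mathbb D(\delta)$, $\delta>0$.*

*(iii) For $\beta>1/2$: on the interior of $\mathbb D$, $\mu$ has a positive density which is locally Hölder continuous with exponent $2\beta-1$.*

**Proof** Taking the least permitted $n$ in (2) shows that the condition in Theorem 2(a) is equivalent to $\Omega(x,s)=O(s^\sigma)$, uniformly on each $\mathbb D(\delta)$. Here $\sigma=2-1/\beta$ for $\beta\le1/2$, and $\sigma=2\beta-1$ for $\beta\ge1/2$. This gives (ii).

Under this condition, each of the $2^d$ dyadic children of a small cube of side $s$ carries a fraction $2^{-d}e^{O(s^\sigma)}$ of its mass. For $\sigma<0$, multiplying these fractions gives (i). Conversely (i) bounds $\Omega$, because all masses are at most 1.

For $\sigma>0$, fix a small interior cube and let $f_l$ be the density of its dyadic approximation $\mu^l$. Then $\log f_l$ converges uniformly, with error $O(2^{-l\sigma})$, to the logarithm of a density $f$ of $\mu$. Values of $\log f_l$ on touching subcubes differ by $O(2^{-l\sigma})$, so $\log f$ is Hölder with exponent $\sigma$. Conversely, a density as in (iii) gives $\Omega=O(s^\sigma)$ by translation. ∎

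When $q\ge2$, Theorem 2 does not cover sequences in which some atom becomes rare. For these we measure the error by $h$. Let $N_t(x)=\{y\in\mathbb D\mid h(x,y)\le t\}$ and put

$$H_n=\sup\{h(p(m),m/k)\mid m\text{ has sum }k\ge n\},$$

$$\rho_n=\inf\{t>0\mid\mu(N_t(x))\ge e^{-nt^2}\text{ for all }x\in\mathbb D\}.$$

The first inequality below comes from the usual prior mass argument, compare [4], [9]. The second is its converse.

**Theorem 4** *Suppose that $w$ satisfies Reg. There is a constant $C$, depending on $w$, such that for all $n$*

$$H_n\le C\rho_n,\qquad\rho_n^2\le\frac Cn\sum_{k=1}^n\Big(H_k^2+\frac1k\Big).$$

**Proof** For $0<t\le t^*=1/(3\sqrt K)$ put

$$x^{[t]}=(1-9Kt^2)x+9t^2(1,\dots,1).$$

Then $h(x,x^{[t]})^2\le\sum_j|x_j-x_j^{[t]}|\le18Kt^2$, and every $y\in N_{2t}(x^{[t]})$ has $\sqrt{y_j}\ge t$ for all $j$. So for such $y$, and any $c$ with $h(c,x)\le Ct$, (4) gives

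$$I(c,y)\le\sum_j(\sqrt{c_j}-\sqrt{y_j})^2\Big(1+\sqrt{c_j/y_j}\Big)^2\le C't^2.\tag{18}$$

Let $\rho_n<t\le t^*$, and let $c=m/k$, where $m$ has sum $k\ge n$. Integrating over $N_t(c^{[t]})$ gives $\int e^{-kI(c,y)}\,d\mu\ge e^{-Ckt^2}$. Hence, by (4), $E_me^{kh(c,X)^2}\le e^{Ckt^2}$. Jensen's inequality and the convexity of $h(c,\cdot)^2$ now give $h(c,p(m))\le Ct$. This proves the first inequality if $\rho_n<t^*$. Otherwise it follows from $H_n\le\sqrt2$.

For the second inequality, let $c=m/n$ and $t=H_n+n^{-1/2}$. If $|\sqrt a-\sqrt b|\le H_n$ then $|a-b|\le H_n(2\sqrt a+H_n)$. Also

$$E_m\sqrt{p_j(U_{2n})}\le\sqrt{p_j(m)}\le\sqrt{c_j}+H_n.$$

So (13) gives $E_m|X_j-c_j|\le Ct(\sqrt{c_j}+t)$. By Markov's inequality, with posterior probability at least $1/2$ we have $|X_j-c_j|\le Ct(\sqrt{c_j}+t)$ for every $j$. This implies $h(X,c)\le Ct$, as one sees by separating the cases $\sqrt{c_j}\ge t$ and $\sqrt{c_j}<t$.

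We can therefore choose $C_0\ge1$ so that the nonincreasing sequence $t_i=C_0(H_{2^i}+2^{-i/2})$ has two properties. First, for each $m$ with sum $2^i$, the posterior gives mass at least $1/2$ to $N_{t_i}(m/2^i)$. Secondly, these neighbourhoods cover $\mathbb D$.

Let $S=\sum_{k\le n}(H_k^2+1/k)$ and $2^J\le n<2^{J+1}$. By monotonicity, $\sum_{i\le J}2^it_i^2\le CS$. If $t_J>t^*$ then $S\ge\kappa n$, and the result follows from $\rho_n\le\sqrt2$. Otherwise let $i_0\ge1$ be the first index with $t_{i_0}\le t^*$.

Fix $x\in\mathbb D$. For $i_0\le i\le J$ choose $c^{(i)}=m/2^i$ in $N_{t_i}(x^{[t_i]})$, and put $M_i=N_{t_i}(c^{(i)})$. Then

$$2\mu(M_i)\ge\int e^{-2^iI(c^{(i)},y)}\,d\mu(y).$$

For $i>i_0$, restrict the integral to $M_{i-1}$ and apply (18) with $t=t_{i-1}$. This gives

$$\mu(M_i)\ge e^{-C2^it_{i-1}^2}\mu(M_{i-1}).$$

For $i=i_0$, restrict it to a set $\mathbb D(\delta)$, $\delta>0$, of positive measure. Such a set exists by Reg, and on it $I\le\log(1/\delta)$. Since $t_{i_0-1}>t^*$, we get $\mu(M_{i_0})\ge\exp(-C2^{i_0}t_{i_0-1}^2)$.

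Multiplying these inequalities gives $\mu(M_J)\ge e^{-CS}$. Finally $M_J\subseteq N_{Ct_J}(x)$ and $nt_J^2\le CS$. As $x$ was arbitrary, $\rho_n^2\le CS/n$. ∎

By the subsequence argument used for (5), RA is equivalent to $H_n\to0$. By compactness, full support is equivalent to $\rho_n\to0$. So Theorem 4 contains Theorem 1 and its uniform version. Substituting powers of $n$ into the two inequalities gives more.

**Corollary 5** *Suppose that $w$ satisfies Reg and $0<\beta<1/2$. Then $H_n=O(n^{-\beta})$ if and only if there is $C$ such that*

$$\mu(N_t(x))\ge\exp(-Ct^{2-1/\beta})\qquad\text{for all }x\in\mathbb D,\ 0<t\le1.$$

The largest of the errors in (1) lies between $h^2/K$ and $2h$, where $h$ is the Hellinger error. For $q\ge2$ and unbalanced sequences we do not obtain an exact criterion for (1) itself.

Lower bounds on the mass of small sets do not determine the faster rates. The uniform prior has rate $1/n$. Its average with a point mass at an interior point satisfies the same lower bounds, up to a factor 2. For this mixture, however, the supremum of $\Omega(x,s)$ near the point mass has order $\log(1/s)$. By Theorem 2(a) it attains the rate $\sqrt{\log(n+1)/n}$ along all balanced sequences, and no rate which is $o$ of this.

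On the other hand, a prior can beat $n^{-1/2}$ without having a density. It is known, see [3], [1], that there is a singular continuous probability measure on $[0,1]$ for which the ratio of the masses of adjacent intervals of equal length tends uniformly to 1 as the length tends to 0. Take it as the prior, with $q=1$. Let $\eta(t)$ be the supremum of the absolute logarithms of these ratios for lengths at most $t$. Subdivision gives $\Omega(x,s)\le s\sqrt n\,\eta(2n^{-1/2})$ for $s\ge n^{-1/2}$. So Theorem 2(a) applies with

$$\epsilon_n=n^{-1/2}\min\big(1,\eta(2n^{-1/2})\big)+1/n=o(n^{-1/2}).$$

Almost every sequence drawn from $w$ is balanced, so $\sqrt n$ times the error tends to zero almost surely. This is a counterexample to the conjecture in [2, Section 3.2] that for singular continuous priors it converges stably to a non-null limit.

Finally, let $q$ be arbitrary, let $w$ satisfy Reg, and let $\theta(a_1)$ be quantifier free, consistent and not a tautology. As observed in [11], the prior governing $\theta(a_1),\theta(a_2),\dots$ is the image $\nu$ of $\mu$ under $x\mapsto\sum_{\alpha_j\models\theta}x_j$. Let $\epsilon$ be a rate as in Theorem 2(b), and write $\theta^1=\theta$, $\theta^0=\neg\theta$. Applying Theorem 2(b) to $\nu$ shows that

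$$w\Big(\theta(a_{n+1})\,\Big|\,\bigwedge_{i=1}^n\theta^{\tau_i}(a_i)\Big)-\frac1n\sum_{i=1}^n\tau_i=O(\epsilon_n)$$

for every sequence $\tau_1,\tau_2,\dots$ of zeros and ones if and only if $\nu$ is $\epsilon$-even on $[0,1]$.

## References

[1] A. B. Aleksandrov, J. M. Anderson and A. Nicolau, Inner functions, Bloch spaces and symmetric measures, *Proc. London Math. Soc.* 79 (1999), 318–352.

[2] P. Berti, I. Crimaldi, L. Pratelli and P. Rigo, Rate of convergence of predictive distributions for dependent data, *Bernoulli* 15 (2009), 1351–1367.

[3] L. Carleson, On mappings, conformal at the boundary, *J. Analyse Math.* 19 (1967), 1–13.

[4] P. Diaconis and D. Freedman, On the uniform consistency of Bayes estimates for multinomial probabilities, *Ann. Statist.* 18 (1990), 1317–1327.

[5] E. Doubtsov and A. Nicolau, Symmetric and Zygmund measures in several variables, *Ann. Inst. Fourier* 52 (2002), 153–177.

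[6] D. Fudenberg, K. He and L. A. Imhof, Bayesian posteriors for arbitrarily rare events, *Proc. Natl. Acad. Sci. USA* 114 (2017), 4925–4929.

[7] D. Fudenberg, G. Lanzani and P. Strack, Pathwise concentration bounds for Bayesian beliefs, *Theoretical Economics* 18 (2023).

[8] H. Gaifman, Applications of de Finetti's theorem to inductive logic, in *Studies in Inductive Logic and Probability*, Volume I, eds. R. Carnap and R. C. Jeffrey, University of California Press, 1971.

[9] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Convergence rates of posterior distributions, *Ann. Statist.* 28 (2000), 500–531.

[10] J. B. Paris and A. Vencovská, *Pure Inductive Logic*, Cambridge University Press, 2015.

[11] The source note for this paper, which proves Gaifman's theorem on Reichenbach's Axiom (its Theorem 1 and Corollary 2).
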